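\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\begin{document}

\title{Optimal cooling exponents for weak ergodicity\\
of generalized simulated annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishimori and Inoue showed that single-spin-flip annealing of $N$ Ising spins with the Tsallis--Stariolo acceptance probability, $q>1$, is weakly ergodic under the schedule $T\propto t^{-c}$ if $c\le (q-1)/N$. We determine how far this condition can be improved. Over all non-constant cost functions the exact limit is $(q-1)/\lfloor N/2\rfloor$. For finite-range interactions the optimal factor of improvement is four, in every dimension. The exponent $c=\kappa(q-1)/N$ is admissible for any fixed range if $\kappa<4$ and $N$ is large. For each $\kappa>4$ it fails on a one-dimensional open chain with bounded periodic multi-spin interactions, whose finite range depends on $\kappa$. Even with only pair interactions and fields, there is such a chain that requires $c=O((q-1)/N)$. The generalized dynamics thus meets a barrier proportional to the volume in systems where all barriers of conventional annealing are bounded.
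\end{abstract}

\section{Introduction}

Simulated annealing looks for the minimum of a cost function with a Markov chain whose temperature decreases in time. A basic question about any version of the method is how fast the decrease may be. For the Boltzmann acceptance probability, Geman and Geman \cite{GG} showed that $T=b/\log t$ is slow enough when $b$ is of the order of the system size. Hajek \cite{Hajek} identified the least admissible $b$ as the depth of the deepest non-global minimum. For bounded short-range interactions this depth is much smaller than the system size. On a chain it stays bounded, by the cut-width argument \cite{BKMP}.

Tsallis and Stariolo \cite{TS} replaced the Boltzmann factor by a power law with a parameter $q$. Nishimori and Inoue \cite{NI} proved for $q>1$ that the resulting process forgets its initial condition under the schedule $T\propto t^{-c}$ if $c\le(q-1)/R$. Here $R$ is essentially the radius of the state space, and equals $N$ for $N$ Ising spins. They argued from NP-completeness that the cooling time must in general remain exponential in $N$, so that only its coefficient is open to improvement. The same condition appears in later work \cite{MN1,MN2}. For one given landscape, critical schedules can be obtained from the theory of rare transitions \cite{Tsi,Catoni}. That theory does not say how bad a landscape with short-range interactions can be, and we know of no earlier answer to this question.

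One might expect locality to help a great deal. The ground state of a chain can be computed in linear time, so NP-completeness is no obstacle there. Moreover, at low temperature the generalized dynamics resembles the models of rare mistakes in game theory \cite{KMR,Young}. For coordination games on a ring, Ellison \cite{E93} found that a bounded number of mistakes suffices to change the equilibrium.

We prove that, in the worst case, locality is worth only a factor of two. For arbitrary cost functions the exponent $(q-1)/N$ can be raised to $(q-1)/\lfloor N/2\rfloor$ and no further. This part is elementary, and uses the counting of uphill moves familiar from \cite{KMR,Young,E00}. Our main result is that for finite-range multi-spin interactions the threshold is $4(q-1)/N$. Every coefficient below $4$ works for large $N$ in any dimension, and every coefficient above $4$ fails on some periodic open chain. For pair interactions we show that the order $1/N$ is still necessary, but we do not find the best coefficient.

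Long memory in one dimension is known when the transition rates may be chosen freely. Examples are the automaton of G\'acs \cite{Gacs} and driven systems \cite{EFGM,RPS,SL}. Closest to our mechanism is the work of R\'akos, Paessens and Sch\"utz \cite{RPS}. They found, by a hydrodynamic argument and simulations, that a domain wall repelled from the interior gives lifetimes exponential in the length. The emulation of general many-body dynamics by ratchets is the subject of \cite{Ratchet}. Our problem has two further constraints. All rates must come from one static cost function, and the construction must waste almost no spins if it is to attain the optimal constant.

Section 2 fixes the notation. Section 3 settles general cost functions and gives the sufficient condition for finite range. In section 4 we construct a fault-tolerant automaton. It is turned into an optimal spin chain in section 5 and into a chain with pair interactions in section 6. The last section compares the results with conventional annealing.

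\section{Inhomogeneous Markov chain}

Let $E$ be a real {\it cost function} on a finite set $\cal S$. The {\it generation probability} $P$ is a stochastic matrix such that $P(x,y)>0$ if and only if $P(y,x)>0$. Distinct states with $P(x,y)>0$ are {\it neighbours}, and we assume that the resulting graph is connected. We write $D$ for its diameter, $w$ for the least positive entry of $P$, and $L$ for the largest cost difference between neighbours.

At time $t$ the chain in state $x$ proposes $y$ with probability $P(x,y)$. With $\Delta=E(y)-E(x)$, the proposal is accepted with probability $1$ if $\Delta\le0$, and otherwise with probability
\begin{equation}
 A(\Delta;t)=\left(1+(q-1)\frac{\Delta}{T(t)}\right)^{1/(1-q)} .
\end{equation}
Throughout, $q>1$ and $T(t)>0$ is non-increasing. A change of state is a {\it move}. It is {\it uphill}, {\it flat} or {\it downhill} according to the sign of $\Delta$. Put $\epsilon(t)=A(1;t)$. For $\Delta>0$,
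\begin{equation}
 \max\{1,\Delta\}^{1/(1-q)}\epsilon(t)\le A(\Delta;t)\le\min\{1,\Delta\}^{1/(1-q)}\epsilon(t). \label{comp}
\end{equation}
At low temperature, therefore, the number of uphill moves matters and their heights hardly do. For the schedule
\begin{equation}
 T(t)=\frac{b}{(t+2)^c}\qquad(b,c>0) \label{schedule}
\end{equation}
the sum $\sum_t\epsilon(t)^k$ diverges exactly when $ck\le q-1$.

Let $G(s,t)$ be the transition matrix from time $s$ to time $t$. Write $p_1(s,t)$ and $p_2(s,t)$ for the distributions at time $t$ arising from two initial conditions at time $s$. The chain is {\it weakly ergodic} if $\|p_1(s,t)-p_2(s,t)\|\to0$ in the $\ell^1$ norm as $t\to\infty$, for all $s$ and all initial conditions. The {\it coefficient of ergodicity} is
\[
 \alpha(G)=1-\min_{x,y}\sum_z\min\{G(x,z),G(y,z)\}.
\]
We use the following classical criterion (see \cite[Theorem 1]{NI}).

\begin{Theorem}[Criterion for weak ergodicity]\label{crit}
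The chain is weakly ergodic if $\sum_i(1-\alpha(G(t_i,t_{i+1})))=\infty$ for some $t_0<t_1<\cdots$.
\end{Theorem}

A {\it spin system} has ${\cal S}=\{0,1\}^N$, and $P$ flips one uniformly chosen spin. Thus $D=N$ and $w=1/N$. If the spins occupy distinct sites of $\mathbb Z^d$, we say that $E$ has {\it range} $r$ when it is a sum of terms, each depending on spins at mutual $\ell^\infty$ distance at most $r$.

A {\it periodic chain} is a family of spin systems on a line, consisting of $n$ consecutive cells for each large $n$. The cost has one term for each cell, which depends on the cells within a fixed distance. All cells and terms are identical, except for a fixed number at each end, and none depends on $n$. In particular, $r$ and $L$ are bounded as $N\to\infty$.

\section{Weak ergodicity}

We begin with one lemma for each direction.

\begin{Lemma}[Meeting of two paths]\label{meet}
Let $E$ be non-constant. Suppose that any two states can reach a common state, each by a path with at most $k$ uphill moves. Then the chain is weakly ergodic under (\ref{schedule}) if $ck\le q-1$.
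\end{Lemma}

\begin{proof}
From the common state, follow a shortest path to a state of different cost, and omit its last move if that move is uphill. This adds no uphill move, and it ends at a state $z$ with a strictly higher neighbour. For large $t$ the chain stays at $z$ with probability at least $w/2$ per step. By waiting at $z$ we give all the paths, for all pairs of states, the same duration $\ell$. Then (\ref{comp}) yields
\[
 1-\alpha(G(t,t+\ell))\ge{\rm const}\cdot\epsilon(t+\ell)^k
\]
for large $t$. Apply Theorem \ref{crit} with $t_i=i\ell$.
\end{proof}

Call $E$ {\it levelled} if its values are non-negative integers and every state with $E>0$ has a strictly lower neighbour. The states with $E=0$ are then the {\it ground states}. An {\it excursion} begins with an uphill move from a ground state and ends on the next arrival at a ground state. It ends almost surely, since a descending path is always available and its probability is bounded below.

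\begin{Lemma}[Bound on excursions]\label{exc}
Let $E$ be levelled, and put $\beta(t)=2^{L+1}\epsilon(t)/w$. Condition on the past up to and including the first move of an excursion, made at time $t$. The number $k$ of uphill moves in this excursion satisfies $\Pr(k\ge j+1)\le\beta(t)^j$ for all $j\ge0$.
\end{Lemma}

\begin{proof}
At each step of the excursion, an uphill move has probability at most $\epsilon(t)$ and a downhill move has probability at least $w$. So each non-flat move is uphill with conditional probability at most $\epsilon(t)/w$. For $j\ge1$, fewer than $Lj$ downhill moves precede the $(j+1)$th uphill move. Hence $j$ of the $(L+1)j$ non-flat moves that follow the first move must be uphill. There are at most $2^{(L+1)j}$ choices of their positions.
\end{proof}

\begin{Theorem}[General cost functions]\label{general}
Fix $\cal S$, $P$ and the schedule (\ref{schedule}). The chain is weakly ergodic for every non-constant $E$ if and only if $c\lfloor D/2\rfloor\le q-1$.
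\end{Theorem}

\begin{proof}
Put $k=\lfloor D/2\rfloor$. An edge is uphill in at most one direction. A shortest path between two states therefore has at most $k$ uphill moves in one of its two directions, and Lemma \ref{meet} gives sufficiency.

Conversely, let $ck>q-1$, so that $k\ge1$. Take $x,y$ at distance $D$ and set $E(z)=\min\{{\rm dist}(z,x),{\rm dist}(z,y)\}$. This function is levelled. The balls of radius $k-1$ about $x$ and $y$ are disjoint. To leave either ball from its centre the chain must reach cost $k$, which takes an excursion with at least $k$ uphill moves. By Lemma \ref{exc}, such an excursion starts at some time $t\ge s$ with probability at most $\sum_{t\ge s}\epsilon(t)\beta(t)^{k-1}$. This is less than $1/4$ for large $s$. The initial states $x$ and $y$ then give $\|p_1(s,t)-p_2(s,t)\|\ge1$ for all $t\ge s$.
\end{proof}

When the range is finite, each of the two states can make the changes that are cheap for it and leave the rest to the other.

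\begin{Theorem}[Finite range]\label{upper}
Let $E$ be a non-constant cost function of range $r$ on $N$ spins in $\mathbb Z^d$. The chain is weakly ergodic under (\ref{schedule}) if
\[
 c\left(\frac N4+(2dr+2^d)N^{d/(d+1)}\right)\le q-1 .
\]
\end{Theorem}

\begin{proof}
Partition $\mathbb Z^d$ into cubes of side $\ell=\lceil N^{1/(d+1)}\rceil$. A border spin is one within distance $r$ of another cube. By averaging over translations of the partition, we may assume that there are at most $2drN/\ell$ border spins. Given two states $x$ and $y$, first change the border spins of $x$ to agree with $y$. The remaining disagreements in different cubes do not interact.

Suppose that cube $j$ has $n_j>0$ disagreements. Fix an order for flipping them from the values in $x$ to the values in $y$, and let $k_j$ of these flips be uphill. The reversed sequence has at most $n_j-k_j$ uphill flips. Neither count depends on what has been done in the other cubes.

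Put $N'=\sum_j n_j$, which we may assume positive, and $\phi=\sum_j k_j/N'$. Sort the cubes by increasing $k_j/n_j$, and take the longest initial segment with at most $(1-\phi)N'$ disagreements. Starting from the modified $x$, flip the disagreements in these cubes. The fraction of uphill flips is at most $\phi$, so their number is at most $\phi(1-\phi)N'$.

Starting from $y$, flip the disagreements in the other cubes, in reversed order. There are at most $\phi N'+\ell^d$ of them, and the fraction of uphill flips is at most $1-\phi$.

The two paths meet. Since $\phi(1-\phi)\le1/4$, each has at most $N/4+\ell^d+2drN/\ell$ uphill flips. Lemma \ref{meet} completes the proof.
\end{proof}

\noindent{\it Remark 1.} The constant $R$ of \cite{NI} satisfies $D\le2R$, so Theorem \ref{general} contains the condition $c\le(q-1)/R$. Theorem \ref{upper} needs no periodicity and no bound on the interactions.

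\section{A fault-tolerant automaton}

To match Theorem \ref{upper} we shall store one bit as the majority of many tokens. Reversing the bit will require filling about half of the storage. Filling a place against the rules will require uphill flips of half of its spins. These two halves give $N/4$. The present section contains the deterministic part of the construction.

Fix $K\ge27$. For $1\le i\le2n$ take {\it counters} $f_i\in\{0,\dots,K\}$ and $u_i,v_i\in\{0,1\}$, regarded as numbers of tokens. Let $u_0$ and $v_{2n+1}$ be inexhaustible sources, and put $F=\sum_if_i$. The following {\it operations} of index $i$ are allowed whenever all counters stay in their ranges.
\begin{itemize}
\item[(O1)] For $i<2n$, move a token from $f_{i+1}$ to $f_i$.
\item[(O2)] If $f_i=K$, move a token from $u_{i-1}$ to $u_i$.
\item[(O3)] For $i>n$, remove a token from $u_{i-1}$ and add one to $f_i$.
\item[(O4)] If $f_i=0$, move a token from $v_{i+1}$ to $v_i$.
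\item[(O5)] For $i\le n$, remove one token from $v_{i+1}$ and one from $f_i$.
\end{itemize}
Thus a $u$-token checks that the first half is full before it increases $F$. A $v$-token checks that the second half is empty before it decreases $F$. An {\it error} changes any one counter by $\pm1$ within its range.

\begin{Lemma}[Tolerance of errors]\label{machine}
(i) If $0<F<nK$, some operation is allowed.

(ii) A sequence of operations and fewer than $n(K-2)$ errors that starts with $F=0$ has $F<nK$ throughout, and contains at most $15Kn^2$ operations.

Both statements also hold with $2nK-F$ in place of $F$.
\end{Lemma}

\begin{proof}
(i) Suppose that no (O1) is allowed, and let $f_i$ be the last non-empty $f$-counter. All earlier ones are full, so $i\le n$. Take the least $j>i$ for which $v_j$ holds a token, counting the source. If $j=i+1$, then (O5) is allowed. Otherwise (O4) of index $j-1$ is allowed.

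(ii) Give the tokens identities, choosing arbitrarily which one is moved or removed. Call a $u$-token {\it genuine} if it came from the source. Until a genuine token enters $u_n$, each $f$-token arises either from an error or through (O3) from a non-genuine $u$-token. Such a $u$-token was itself created by an error or was one of the at most $2n$ present initially. Up to that moment, therefore, fewer than $n(K-2)+2n=nK$ different $f$-tokens have existed.

Suppose that a genuine token enters $u_n$, and consider the first to do so. It entered $u_1,\dots,u_n$ at times $t_1<\dots<t_n$, and $f_i$ held $K$ tokens at time $t_i$. Since $f$-tokens never move to a higher index, these $nK$ tokens are all different. This is a contradiction. So fewer than $nK$ $f$-tokens ever exist, and in particular $F<nK$.

Every $u$- or $v$-token is present at the end, or is removed by an error, by (O3) or by (O5). The first class has at most $4n$ members, and each of the other three has fewer than $nK$. Hence at most $5nK$ tokens of all kinds ever exist. Each takes part in at most $2n+1\le3n$ operations.

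Finally, the rules are invariant under $f_i\mapsto K-f_{2n+1-i}$, $u_i\leftrightarrow v_{2n+1-i}$. This proves the last assertion.
\end{proof}

An operation may change two counters at once. We now split it into steps that change one variable each. To keep the constant, we must do so without amplifying errors in the counters.

Let $2^m$ be the least power of two greater than $2K$. Give each operation $a$ a register $\theta_a$, and each counter $g$ a register $\omega_g$, with values in $\mathbb Z/2^m\mathbb Z$. Each register is stored in $m$ bits by a cyclic Gray code, so that adding $\pm1$ flips exactly one bit. Let $\delta_{ag}\in\{0,\pm1\}$ be the change of $g$ under $a$. The {\it debt} of $g$ is defined by
\[
 \rho_g\equiv\omega_g+\sum_a\delta_{ag}\theta_a-g\pmod{2^m},\qquad -2^{m-1}<\rho_g\le2^{m-1}.
\]
The {\it variables} of the automaton are the counters and the register bits. A {\it step} changes one variable by $\pm1$ within its range. The {\it legal} steps are as follows.
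\begin{itemize}
\item[(R1)] Add $1$ to $\theta_a$, if $a$ is allowed and all counters that $a$ changes or tests have zero debt.
\item[(R2)] Add $\rho_g$ to $g$, if $\rho_g=\pm1$ and the result is in range.
\item[(R3)] Subtract ${\rm sgn}\,\rho_g$ from $\omega_g$, if $\rho_g\ne0$ and (R2) does not apply to $g$.
\end{itemize}
The reverse of a legal step is never legal. Any other step is a {\it fault}. Counters have {\it weight} $1$ and bits have weight $4$. A {\it history} is a finite sequence of steps. Its weight is the sum, over its faults, of the weight of the variable changed.

We place the counters and operations of indices $i$ and $2n+1-i$, with their registers, in cell $i$, for $1\le i\le n$. A cell has $6$ counters and at most $14$ registers. Whether a step is legal depends only on the cells within distance $2$, and the rules are periodic away from the ends. Put
\[
 W=n(K-26).
\]

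\begin{Lemma}[Tolerance of faults]\label{auto}
(i) If $0<F<nK$, some step is legal.

(ii) A history of weight less than $W$ that starts with $F=0$ has $F<nK$ throughout. It has at most $\Gamma=C_Kn^2$ steps, where $C_K\ge2$ depends only on $K$.

Both statements also hold with $2nK-F$ in place of $F$.
\end{Lemma}

\begin{proof}
(i) If some debt is non-zero, (R2) or (R3) applies. Otherwise (R1) applies by Lemma \ref{machine}(i).

(ii) Introduce shadow counters $\hat g$, initially equal to $g$. At each step (R1), apply the operation $a$ to the shadows. Whenever $\rho_g$ becomes zero, and also at the end of the history, reset $\hat g$ to $g$ and count this as $|\hat g-g|$ errors. Then $\hat g=g$ whenever $\rho_g=0$. Consequently every operation applied to the shadows is allowed, and the shadows follow a sequence of the kind treated in Lemma \ref{machine}. We count its errors.

An {\it episode} of $g$ starts with a step that makes $\rho_g$ non-zero, or at the start of the history if $\rho_g\ne0$ there. It lasts up to and including the step that makes $\rho_g$ zero, or to the end of the history. Let $e$ be the number of faults of the counter $g$ in an episode. A step (R1) that changes $\hat g$ can only be the first step of the episode, and a step (R2) on $g$ can only be the last. So the reset costs at most $e+2$ errors.

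Call the episode {\it clean} if it starts from zero debt, ends at zero debt, and contains no bit fault that changes $\rho_g$. We claim that a clean episode costs at most $e$ errors. Suppose that its first debt is $+1$; the other case is symmetric. Let $j$ count the steps (R3) on $\omega_g$ so far. By induction,
\[
 \rho_g=\hat g-g-j
\]
up to the reset. Indeed, the two sides are congruent, and the right side changes by at most one per step and never exceeds $K<2^{m-1}$. It therefore stays positive until the episode ends.

The reset thus costs $\hat g-g=j$ errors. The last step is not (R3): that would require $g$ to be at its maximum, whereas it would give $\hat g-g=j\ge1$. So $\rho_g$ decreases at least $j+1$ times, and it increases equally often. Every increase except possibly the first is a fault of $g$. Hence $j\le e$, as claimed.

A bit fault changes at most two debts, so its weight $4$ pays for the extra errors in the episodes that it spoils. At most $12n$ episodes are cut off by the start or the end of the history. The number of errors is therefore less than $W+24n=n(K-2)$. Lemma \ref{machine} gives $F<nK$ at the end, and the same argument applies to every initial part of the history.

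Lemma \ref{machine} also bounds the number of steps (R1) by $15Kn^2$, and there are fewer than $W$ faults. Each of these steps raises $\sum_g|\rho_g|$ by at most $2^m$. This sum is initially at most $3n2^m$, and each step (R2) or (R3) lowers it by one. The bound on the length follows.

The proof for $2nK-F$ is the same.
\end{proof}

\section{Case of one dimension}

We say that a periodic chain {\it carries} the automaton with constant $\lambda>0$ if the following conditions hold.
\begin{itemize}
\item[(C1)] $E$ is levelled, and every flip from a ground state is uphill. Each ground state represents a state of the automaton, and all states of the automaton are represented.
\item[(C2)] From any ground state, each legal step can be made by an excursion of one uphill flip followed by downhill flips. The length of this excursion is bounded independently of $n$.
\item[(C3)] The states represented at the two ends of an excursion with $k$ uphill flips are joined by a history of weight at most $(k-1)/\lambda$.
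\end{itemize}

\begin{Lemma}[Memory of the initial state]\label{memory}
Suppose that a periodic chain carries the automaton with constant $\lambda$. Start it at time $s$ from two ground states with $F=0$ and $F=2nK$. There is a constant $C$, depending only on the periodic chain and on $q$, such that for every non-increasing schedule and all $t>s$,
\begin{equation}
 \|p_1(s,t)-p_2(s,t)\|\ge2-4\sum_{\tau=s}^{t-1}\left(CN^4\epsilon(\tau)\right)^{\lambda W}. \label{mem}
\end{equation}
Under (\ref{schedule}), weak ergodicity fails if $c\lambda W>q-1$.
\end{Lemma}

\begin{proof}
We shall take $C\ge16$. We may assume that $CN^4\epsilon(s)\le1$, since otherwise (\ref{mem}) is trivial.

Consider an excursion from a ground state that has a legal step, and condition on its starting time. By (\ref{comp}), its first flip is the one prescribed in (C2) with probability at least $L^{1/(1-q)}/N$. Along the prescribed path, the configuration differs from a ground state in a bounded number of spins. By (C1) and finite range, only a bounded number of flips are then not uphill. The uphill flips have total probability at most $\epsilon(s)\le1/N$ per time step. So each later move is the prescribed one with probability bounded below. The excursion therefore changes the represented state with probability at least $c_0/N$, where $c_0\in(0,1]$ does not depend on $n$ or on the schedule.

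A {\it trial} begins with an excursion from a ground state with $F=0$. Attach to this and each following excursion a history as in (C3), chosen by a fixed rule. The trial {\it fails} as soon as the total weight reaches $W$. Otherwise it ends when an excursion finishes with $F=0$. By Lemma \ref{auto}, the intermediate ground states have $0<F<nK$ and so have a legal step. By the same lemma, at most $\Gamma+1$ excursions of the trial change the represented state.

Condition on a trial beginning at time $\tau$, and put
\[
 \mu=\frac{c_0}{2N\Gamma\beta(\tau)} .
\]
Choose $C$ so that $1/\mu\le CN^4\epsilon(\tau)$. In particular $\mu\ge1$. Let $k_i$ be the number of uphill flips in the $i$th excursion of the trial. Let $I_i=1$ if that excursion changes the represented state, and $I_i=0$ otherwise. Given the past, Lemma \ref{exc} yields
\[
 \mathbb E\,\mu^{k_i-1}\le1+\sum_{j\ge1}(\mu\beta(\tau))^j\le1+\frac{c_0}{N\Gamma}.
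\]
For $i\ge2$ we also have $\mathbb E\,I_i\ge c_0/N$ given the past. Since
\[
 \mu^{k_i-1}(1-1/\Gamma)^{I_i}\le\mu^{k_i-1}-I_i/\Gamma ,
\]
the products
\[
 Z_j=\prod_{i\le j}\mu^{k_i-1}(1-1/\Gamma)^{I_i}\qquad(j\ge1)
\]
form a supermartingale with $\mathbb E Z_1\le2$. Here $Z_j$ is held constant once the trial is over or no further excursion occurs.

At a failure, (C3) gives $\sum_i(k_i-1)\ge\lambda W$. Hence $Z_j\ge\mu^{\lambda W}(1-1/\Gamma)^{\Gamma+1}\ge\mu^{\lambda W}/8$. By the maximal inequality, the trial fails with probability at most $16\mu^{-\lambda W}$.

A trial begins at time $\tau$ with probability at most $\epsilon(\tau)\le1/16$. So the probability that some trial begun before $t$ fails is at most the sum $\Sigma$ in (\ref{mem}).

Consider the event that the first ground state occupied at or after time $t$ has $F<nK$. From the first initial state its probability is at least $1-\Sigma$. From the second it is at most $\Sigma$, by the same argument for $2nK-F$. The event depends only on the evolution from time $t$ on, so the Markov property gives (\ref{mem}).

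If $c\lambda W>q-1$, the series in (\ref{mem}) converges under (\ref{schedule}). Its tail is less than $1/4$ for large $s$, which proves the last assertion.
\end{proof}

We now construct the cost function. A legal step will be one large rise followed by a long descent, while a fault will require a long climb.

Fix an integer $h\ge2$. For a variable $V$, let $H_V$ be $2h$ times its weight. If $V$ ranges over $\{0,\dots,K_V\}$, represent it by a block of $K_VH_V$ spins, and let $\sigma_V$ be their sum. The block is {\it pure} if $H_V$ divides $\sigma_V$, and it then represents the value $\sigma_V/H_V$. The number of spins satisfies
\begin{equation}
 N\le n\,[\,2h(2K+4)+8h\cdot14m\,]=4hn(K+2+28m). \label{size}
\end{equation}

Call two different blocks {\it adjacent} if their cells are within distance $2$. Put $U_V=0$ if block $V$ is pure. Otherwise write $\sigma_V=jH_V+l$ with $0<l<H_V$, and put
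\begin{equation}
 U_V=J+\begin{cases}
 H_V-l&\text{if all adjacent blocks are pure and $j\to j+1$ is legal},\\
 l&\text{if all adjacent blocks are pure and $j+1\to j$ is legal},\\
 \min\{l,H_V-l\}&\text{otherwise}.
 \end{cases} \label{U}
\end{equation}
Legality refers to a step of $V$, given the values of the adjacent blocks. The first two cases exclude each other. We take $J$ to be $8h$ times the largest number of blocks adjacent to one block, and set $E=\sum_VU_V$. This defines a periodic chain.

\begin{Lemma}[Realization by spins]\label{spins}
This chain carries the automaton with $\lambda=h-1$.
\end{Lemma}

\begin{proof}
A flip that makes block $V$ pure lowers $U_V$ by more than $J$, and changes each adjacent term by less than $8h$. So it is downhill, and its reverse is uphill. If block $V$ is impure both before and after a flip in it, the flip changes only $U_V$. It does so by $\pm1$, and the same case of (\ref{U}) applies before and after. It follows that every impure block has a downhill flip, and that the ground states are the configurations with all blocks pure. This proves (C1).

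For (C2), flip $H_V\le8h$ spins of block $V$ in the direction of the legal step. By (\ref{U}), only the first flip is uphill.

For (C3), consider an arbitrary excursion. A {\it crossing} of block $V$ is a time interval in which the block leaves one pure value, stays impure, and arrives at a different pure value. Call the crossing {\it good} if, at some instant while the block is impure, all adjacent blocks are pure and the step being made is legal. Mark such an instant. In a crossing that is not good, mark any instant at which the block is impure.

Order the crossings by their marks, breaking ties arbitrarily. This gives a history joining the two ends of the excursion. At the mark of a good crossing, no adjacent block is in the middle of a crossing. The adjacent blocks therefore have exactly the values that the history assigns to them at that point. So good crossings are legal steps of the history.

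Consider a crossing from $j$ to $j+1$ that is not good. The first case of (\ref{U}) never applies during it. For each $l=1,\dots,H_V/2$ it contains a flip from $l-1$ to $l$, and all these flips are uphill. The downward direction is symmetric. Such a crossing thus contains at least $h$ times the weight of $V$ uphill flips, and different crossings use different flips.

If the history has weight $W'$, we conclude that $k\ge hW'$. Hence $k-1\ge(h-1)W'$ when $W'\ge1$, and this inequality is trivial when $W'=0$.
\end{proof}

\begin{Theorem}[Lower bound in one dimension]\label{lower}
For every $0<\eta<1/4$ there is a periodic chain with multi-spin interactions such that, for every $q>1$ and each of its lengths $N$, the bound (\ref{mem}) holds with an exponent $\lambda W\ge(1/4-\eta)N$. Under (\ref{schedule}), weak ergodicity fails whenever
\[
 c\left(\frac14-\eta\right)N>q-1 .
\]
\end{Theorem}

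\begin{proof}
Combine Lemmas \ref{memory} and \ref{spins}. By (\ref{size}),
\[
 \frac{\lambda W}{N}\ge\frac14\cdot\frac{h-1}{h}\cdot\frac{K-26}{K+2+28m}.
\]
Since $m\le\log_2K+2$, this exceeds $1/4-\eta$ when $h$ and $K$ are large.
\end{proof}

A chain can be laid along any self-avoiding path in $\mathbb Z^d$ without increasing its range. Theorems \ref{upper} and \ref{lower} therefore give the following result.

\begin{Corollary}[Optimal coefficient]
Fix $d\ge1$ and $q>1$, and use (\ref{schedule}) with $c=\kappa(q-1)/N$. If $0<\kappa<4$, then for each $r$ and all sufficiently large $N$, weak ergodicity holds for every non-constant cost function of range $r$ on $N$ spins in $\mathbb Z^d$. If $\kappa>4$, it fails for arbitrarily large systems with fixed $r$ and $L$.
\end{Corollary}

\noindent{\it Remark 2.} The degeneracy of the ground states is not essential. Subtract from $E$ half the sum of the spins in the $f$-blocks. Since $E$ is integer-valued and has no flat flips, each flip stays uphill or downhill as before. By (\ref{comp}), the estimates of Lemmas \ref{exc} and \ref{memory}, with excursions defined by the old $E$, change only in their constants. The global minima are now the old ground states with $F=2nK$. Let $c$ be as in Theorem \ref{lower}, and start at time $0$ from an old ground state with $F=0$. The probability of ever visiting a global minimum then tends to zero as $b\to0$.

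\section{Case of pair interactions}

The terms (\ref{U}) couple many spins. We now show that a barrier proportional to $N$ also occurs for cost functions of the usual spin-glass form, with pair interactions and fields only.

\begin{Theorem}[Pair interactions]\label{pair}
There are a constant $\kappa_0$ and a periodic chain whose cost is a polynomial of degree two in the spins, with the following property. For every $q>1$ and each length $N$ of the chain, weak ergodicity fails under (\ref{schedule}) if $c>\kappa_0(q-1)/N$.
\end{Theorem}

\begin{proof}
Take $K=31$, so that $W=5n$, and store each $f_i$ in five bits by a Gray code. The states of the automaton are now all the bit strings of a certain length. Each legal step flips one bit. An arbitrary flip of one bit can be effected by a history of weight at most $31$.

A {\it rule} $\gamma$ specifies a target bit, its old value, and the values of all other bits in the cells within distance $2$, such that flipping the target is a legal step. The number of rules per cell is bounded.

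Represent each bit $B$ by a block of four spins with sum $\sigma_B$. The block is pure if $\sigma_B\in\{0,4\}$. For each rule add two spins, a trigger $\xi_\gamma$ and a gate $\zeta_\gamma$. Let $Q_\gamma\le4$ count the spins of the target block that have the new value. Let $M_\gamma$ count the spins of the other specified blocks that disagree with the rule. Both are affine functions of the spins, so
\begin{equation}
 E=\sum_B\sigma_B(4-\sigma_B)+\sum_\gamma\Big[20\xi_\gamma+10\zeta_\gamma(1-\xi_\gamma)+\zeta_\gamma(2M_\gamma-1)-2(\xi_\gamma+\zeta_\gamma)Q_\gamma\Big]
\end{equation}
has degree two.

Switching on a trigger costs $20-10\zeta_\gamma-2Q_\gamma>0$. Switching on a gate costs $9+2M_\gamma-2Q_\gamma>0$ if its trigger is off, and $2M_\gamma-1-2Q_\gamma$ if its trigger is on. A flip in a block changes $E$ by an odd number. In particular, there are no flat flips.

From any state we can descend by switching off the triggers, then switching off the gates, and then making the blocks pure. The final cost is zero. This proves (C1).

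To make the legal step described by $\gamma$, switch on its trigger and then its gate. Flip the four target spins, and switch off the trigger and then the gate. The successive costs are
\[
 0,\ 20,\ 19,\ 18,\ 15,\ 10,\ 3,\ 1,\ 0 .
\]
This proves (C2).

For (C3), consider first an excursion with $k=1$. If its first flip is in a block, the only downhill flip undoes it. Otherwise the first flip switches on the trigger or the gate of some rule $\gamma$. No trigger is switched on later, and neither is the gate of any other rule.

To leave a pure value, a block pays $3$ in the first sum. It gains at most $2$ in the second sum, unless it is the target of $\gamma$, has the old value, and $\xi_\gamma=\zeta_\gamma=1$. So only the target can change, and only from its old value to its new value. If it does change, the first flip was the trigger, and the gate was switched on by a downhill flip while $Q_\gamma=0$. This forces $M_\gamma=0$, so the step is legal. An excursion with $k=1$ therefore corresponds to a history of weight zero.

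An excursion with $k\ge2$ has at most $(L+1)k$ flips, so it changes at most $(L+1)k/4$ bits. Its ends are joined by a history of weight at most $31(L+1)k/4\le16(L+1)(k-1)$. Thus (C3) holds with $\lambda=1/(16(L+1))$.

Since $L$ and $N/n$ are bounded, $\lambda W\ge N/\kappa_0$ for some constant $\kappa_0$. Lemma \ref{memory} completes the proof.
\end{proof}

\section{Discussions}

Nishimori and Inoue \cite{NI} wrote the time needed to cool to a temperature $\delta$ in the form $\exp\big(\frac{k_1N}{q-1}\log\frac b\delta\big)$, and their theorem gives $k_1=1$ for spin systems. We have shown that the infimum of the coefficients that guarantee weak ergodicity for large $N$ is $1/2$ in general. For finite-range interactions it is $1/4$, whatever the dimension.

Conventional annealing behaves very differently on the same chains. We recall the cut-width argument \cite{BKMP}. Given states $x$ and $y$, let $z_i$ agree with $y$ on the first $i$ sites and with $x$ on the rest. Let $z_i'$ be the complementary mixture. The differences $E(z_i)-E(x)$ and $E(y)-E(z_i')$ are sums of the cost changes of the same flips, and only the last $r$ of these changes can differ. Hence
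\begin{equation}
 E(z_i)+E(z_i')\le E(x)+E(y)+2rL. \label{cut}
\end{equation}
If $y$ is a global minimum, this gives $E(z_i)\le E(x)+2rL$. Every non-global minimum thus has depth at most $2rL$. By Hajek's theorem, Boltzmann annealing with $T=b/\log(t+2)$ converges in probability to the global minima once $b\ge2rL$, independently of $N$. With the $z_i$ as canonical paths, (\ref{cut}) also bounds the inverse spectral gap of the Metropolis chain by $N^2e^{2rL/T}$.

It was suggested in \cite{NI} that the generalized dynamics may relax faster because it accepts uphill moves more readily. This need not happen, even in one dimension. Take $1<q<6/5$ and the constant temperature $T=N^{-5(q-1)}$, so that $\epsilon=O(N^{-5})$. On the chains of Theorems \ref{lower} and \ref{pair}, the lazy Metropolis chain mixes in $e^{o(N)}$ steps. By (\ref{mem}), the generalized dynamics at the same temperature remembers its initial state for $e^{\Omega(N\log N)}$ steps. The reason is visible in (\ref{U}). One large rise is much more likely than many small rises of the same total height, so the cost function acts as a ratchet and can drive a process that corrects errors.

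Our examples are designed worst cases with a large range, and they say nothing about typical random samples. The bound (\ref{mem}) is useful only at temperatures polynomially small in $N$. That suffices for weak ergodicity, but it does not describe the limit $N\to\infty$ at fixed temperature. We have not decided the borderline case $\kappa=4$, nor whether the coefficient $4$ remains optimal for pair interactions.

\end{document}
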